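# The parameterized approximation threshold of the individually fair $k$-center with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the individually fair $k$-center with outliers (IF$k$CO), one selects at most $k$ centers and at most $q$ outliers among $n$ vertices of a metric space. Each remaining vertex compares its distance to a center with the distance to its $\lceil (n-q)/k\rceil$th nearest neighbor, which is assumed positive. The largest ratio is to be minimized. Han, Xu, Xu and Yang introduced the problem and gave a polynomial-time 4-approximation. We determine how far this factor can be lowered in time $f(k)n^{O(1)}$. With $\varphi$ the golden ratio, the answer is
$$\gamma=\frac{\varphi^2+\sqrt{\varphi^4+4}}{2}=2.9562\ldots$$
Every smaller constant factor is W[1]-hard to achieve, and a randomized algorithm achieves exactly $\gamma$ in time $2^{O(k\log k)}n^{O(1)}$ for every $q$. If the fraction of outliers is bounded away from one, randomized fixed-parameter time suffices for the factor $1+\sqrt3+\varepsilon$. Neither algorithm uses extra centers or extra outliers.

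**Keywords:** $k$-center · Individual fairness · Outliers · Parameterized approximation · Lower bound

## 1 Introduction

Many center problems have a small integer as their approximation threshold. For the $k$-center it is 2, and this factor remains achievable with individual radii [12] or with outliers [2]. For many constrained variants, Goyal and Jaiswal [8] obtain the thresholds 2 and 3 in fixed-parameter time, where the parameters are $k$ and the number of outliers.

Jung et al. [10] define individual fairness by letting the local density determine the radius of each vertex. Han et al. [9] add outliers and obtain the IF$k$CO. They show that a fairness ratio of 2 can always be attained and that no solution has ratio below $1/2$, which gives a 4-approximation. Later work on individual fairness with outliers, such as [11], mainly concerns the $k$-means cost. The IF$k$CO is also a special case of the priority $k$-center with outliers, where the radii are arbitrary. For that problem, Bajpai et al. [1] give a 9-approximation and note that factors below 3 are NP-hard, and Chekuri and Song [3] reach $1+3\sqrt3$. To our knowledge, no factor below 4 has been published for the IF$k$CO, even in time $f(k)n^{O(1)}$.

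The radii of the IF$k$CO, however, are far from arbitrary. The same number $\lceil (n-q)/k\rceil$ is the size of a neighborhood and, up to rounding, the average number of vertices that a center must serve. We show that this coupling leads to an irrational threshold just below 3. There are three contributions.

- **Contribution 1:** We construct instances on which it is W[1]-hard, with parameter $k$, to achieve any constant factor below $\gamma=2.9562\ldots$ (Theorem 5).
- **Contribution 2:** We give a basic randomized $(1+\sqrt3+\varepsilon)$-approximation, which runs in fixed-parameter time when $n/(n-q)$ is bounded (Theorem 7).
- **Contribution 3:** We refine it to a randomized $\gamma$-approximation that runs in time $2^{O(k\log k)}n^{O(1)}$ for all $q$ (Theorem 14). This matches the lower bound.

Three ingredients have precedents. Representing a cluster by a vertex of small radius goes back to Plesník [12]. Ding et al. [6] sample one vertex from each optimal cluster for the $k$-center with outliers, discarding slightly more outliers than allowed. Bajpai et al. [1] use two different radii to obtain hardness above 2.

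Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 presents the two algorithms. Section 5 lists the questions that remain.

## 2 Preliminaries

### 2.1 Problem descriptions

An instance consists of a metric space $(V,d)$ with $|V|=n$ and integers $k\ge1$ and $0\le q<n$. Put
$$p=n-q,\qquad m=\lceil p/k\rceil .$$
The *radius* $r(v)$, written $NR_q(v)$ in [9], is the distance from $v$ to its $m$th nearest vertex, counting $v$ itself. We assume that all radii are positive, so that the ratios below are defined.

A feasible solution $(S,O,\sigma)$ has at most $k$ centers $S\subseteq V$, at most $q$ outliers $O\subseteq V$, and an assignment $\sigma:V\setminus O\to S$. Its *fairness ratio* is $\max_{v\notin O}d(v,\sigma(v))/r(v)$. The smallest fairness ratio is denoted by $OPT$. We use two results of [9]: $OPT\ge1/2$, and a feasible solution of fairness ratio at most 2 can be found in polynomial time.

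Let $N(v)=\{x:d(x,v)\le r(v)\}$. Then $|N(v)|\ge m$, fewer than $m$ vertices are at distance less than $r(v)$ from $v$, and
$$r(u)\le r(v)+d(u,v)\qquad\text{for all }u,v\in V. \tag{1}$$

### 2.2 The constants

Let $\varphi=(1+\sqrt5)/2$. The number $\gamma$ satisfies $(\gamma-1)(\gamma-\varphi)=\varphi^2$. Define
$$t_0=\gamma-1\approx1.9563,\qquad \alpha_0=\varphi/\gamma\approx0.5473,\qquad \eta=\alpha_0t_0\approx1.0707 .$$
We will use the identities
$$\alpha_0+\eta=\varphi,\qquad \alpha_0\varphi+\eta=t_0,\qquad 1+1/\varphi=\varphi,\qquad 2+1/\varphi=\varphi^2 . \tag{2}$$

## 3 A lower bound for the IF$k$CO

Deciding whether a graph has an independent set of size $\ell$ is W[1]-hard with parameter $\ell$ [7]. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(\ell)\nu^{o(\ell)}$ on graphs with $\nu$ nodes [4].

### 3.1 The construction

Let $H$ consist of three disjoint copies of the given graph, and let $k=3\ell$. In a yes-instance, $H$ has an independent set of size $k$. In a no-instance, it has none of size $k-2$. Set
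$$w=k+4,\qquad w_i=w\deg_H(i),\qquad g=2+2\sum_i w_i,\qquad m=2w(2g-1).$$

The vertex set $V$ consists of the following disjoint parts.

- For each node $i$ of $H$, there are a *hub* $c_i$, a set $I_i$ of $m/2-2$ *inner* vertices, and a set $J_i$ of $m/2+1-w_i$ *outer* vertices.
- For each edge $ij$ of $H$, there is a set $L_{ij}$ of $w$ *links*.
- For each node $i$ and each $s\in\{1,\varphi\}$, there is a set $P_i^s$ of $w_i$ *$s$-ports*.
- For each $s\in\{1,\varphi\}$, there is a *grid* $G^s$, which is a copy of $[g]\times[g]\times[2w]$.

Let $C_i=\{c_i\}\cup I_i\cup J_i\cup\bigcup_jL_{ij}$, so that $|C_i|=m$. The *cross* of a grid vertex is the set of vertices of its grid that agree with it in the first or the second coordinate. A cross has $m$ vertices, and two crosses of one grid share at least $2w$ vertices.

Give each $s$-port a set of $m$ *attached* vertices in $G^s$, with disjoint sets for different ports. This is possible because there are at most $g/2$ such ports and $|G^s|\ge gm/2$.

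The metric is the shortest-path metric of the following edges.

| Pairs joined | Length |
|---|---|
| $c_i$ and a vertex of $I_i$, $J_i$, $L_{ij}$ | $\alpha_0$, $\alpha_0\varphi$, $\eta$, respectively |
| a vertex of $I_i$ and another vertex of $I_i\cup J_i\cup P_i^1$ | $1$ |
| a vertex of $J_i$ and another vertex of $J_i\cup P_i^\varphi$ | $\varphi$ |
| an $s$-port and a vertex attached to it | $s/\varphi$ |
| a vertex of $G^s$ and another vertex of its cross | $s/\varphi^2$ |

We may assume that $H$ has no isolated node, so all distances are finite. Finally, put $q=n-km$. Then $p=km$, and $m$ has the meaning given in Section 2.

### 3.2 The gap

**Observation 1.** *Inner vertices, outer vertices and links have radii $1$, $\varphi$ and $t_0$, respectively. Hubs, $s$-ports and vertices of $G^s$ have radii at most $\eta$, $s/\varphi$ and $s/\varphi^2$, respectively.*

*Proof.* The set $\{c_i\}\cup I_i\cup J_i$ has $m-w_i$ vertices. Together with $P_i^1$, it lies within distance 1 of each vertex of $I_i$. Together with $P_i^\varphi$, it lies within distance $\varphi$ of each vertex of $J_i$. Only $c_i$ and the vertex itself are closer than 1 to an inner vertex. Only $c_i$, $I_i$ and the vertex itself are closer than $\varphi$ to an outer vertex.

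By (2), a link of $L_{ij}$ is at distance $\varphi$ from $I_i\cup I_j$ and at distance $t_0$ from $J_i\cup J_j$. Since $2\eta>t_0$, the vertices closer than $t_0$ are the link itself, $c_i$, $c_j$ and those of $I_i\cup I_j$. There are $m-1$ of them.

The three upper bounds are witnessed by $C_i$, the attached vertices and the cross. ∎

Say that $x$ *reaches* $y$ if $d(x,y)<\varphi\, r(y)$.

**Observation 2.**

1. *A vertex $x\in\{c_i\}\cup I_i\cup J_i\cup P_i^1\cup P_i^\varphi$ reaches only vertices of $C_i\cup\{x\}$.*
2. *A grid vertex reaches only vertices of its cross and at most one port.*
3. *A link reaches at most $m+4-w$ vertices.*

*Proof.* For each type of $y$, the table gives a set containing all vertices that reach $y$. The last column gives the least length of a path from $y$ that leaves this set, for each way of leaving it.

| $y$ | Bound on $\varphi r(y)$ | Can be reached from | Ways of leaving |
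|---|---|---|---|
| in $G^s$ | $s/\varphi$ | its cross | port: $\ge s/\varphi$; grid: $2s/\varphi^2$ |
| $s$-port | $s$ | itself, attached vertices | inner or outer: $s$; grid: $s/\varphi+s/\varphi^2=s$ |
| in $I_i$ | $\varphi$ | $\{c_i\}\cup I_i\cup J_i\cup P_i^1$ | link: $\varphi$; grid: $\varphi$; $\varphi$-port: $1+\varphi$ |
| in $J_i$ | $\varphi^2$ | $C_i\cup P_i^1\cup P_i^\varphi$ | either grid: $\varphi^2$; hub: $t_0+\eta>3$ |
| $c_i$ | $1.74$ | $C_i\cup P_i^1$ | hub, grid or $\varphi$-port: $>2$ |
| in $L_{ij}$ | $3.17$ | $C_i\cup C_j\cup P_i^1\cup P_j^1$ | hub: $3\eta>3.21$; grid: $2\varphi>3.23$; $\varphi$-port: $t_0+\varphi>3.5$ |

Reading the table backwards gives the first two statements. It also shows that a link of $L_{ij}$ reaches only vertices of $(C_i\cup C_j)\setminus(I_i\cup I_j)$. This set has $2m-w-(m-4)$ vertices. ∎

**Lemma 3.** *If $H$ has an independent set of size $k$, then $OPT\le\alpha_0$.*

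*Proof.* Select the corresponding hubs. Their sets $C_i$ are disjoint and contain $km=p$ vertices in total. By Observation 1, every $v\in C_i$ satisfies $d(c_i,v)\le\alpha_0r(v)$. ∎

**Lemma 4.** *If $OPT<\varphi$, then $H$ has an independent set of size $k-2$.*

*Proof.* There are $k$ centers that together reach at least $km$ vertices. Observation 2 assigns to each center a set of size at most $m+1$ containing everything it reaches. No center is a link, because
$$(k-1)(m+1)+m+4-w<km .$$
No two of the assigned sets share $w$ vertices, because $k(m+1)-w<km$.

Hence each grid contains at most one center. The other centers, of which there are at least $k-2$, belong to distinct and pairwise nonadjacent nodes of $H$. ∎

The construction has polynomial size, and Lemmas 3 and 4 give the gap $\varphi/\alpha_0=\gamma$. Rounding each edge length up to a rational within a factor $1+\varepsilon'$ changes every distance, radius and ratio by at most that factor. This proves the following result.

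**Theorem 5.** *For every constant $\varepsilon>0$, approximating the IF$k$CO within $\gamma-\varepsilon$ is W[1]-hard with parameter $k$. Under ETH, no deterministic algorithm achieves this factor in time $f(k)n^{o(k)}$.*

In particular, a randomized fixed-parameter algorithm with this factor would give randomized fixed-parameter algorithms for all of W[1].

## 4 Algorithms for the IF$k$CO

Fix $t$ with $\sqrt3<t<2$. We aim at the factor $1+t$. Since $OPT$ is one of the $n^2$ ratios $d(u,v)/r(v)$, we try all of them and return the best feasible solution found, including that of [9]. It therefore suffices to treat the case
$$\alpha=OPT\ge\tfrac12,\qquad \beta=(1+t)\alpha<2 .$$

Say that $x$ *covers* $v$ if $d(x,v)\le\beta r(v)$. Define
$$C(x)=\{v:d(x,v)\le\alpha r(v)\},\quad D(x)=\{v:x\text{ covers }v\},\quad B(v)=\{x:x\text{ covers }v\}.$$
Then $C(x)\subseteq D(x)$ and $N(v)\subseteq B(v)$. We call $C(x)$ the *cluster* of $x$, and write $D(T)=\bigcup_{x\in T}D(x)$. A set $T$ is *successful* if $|T|\le k$ and $|D(T)|\ge p$. A successful set yields a feasible solution of fairness ratio at most $\beta$.

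Two vertices $u,v$ of one cluster satisfy $d(u,v)\le\alpha(r(u)+r(v))$. This has three consequences.

- **(F1)** If $r(u)\le t\,r(v)$, then $u$ covers $v$.
- **(F2)** If $3r(u)\le t\,r(v)$, then $N(u)\subseteq B(v)$. In particular, this holds if $t\,r(u)<r(v)$.
- **(F3)** $r(u)\le\frac{1+\alpha}{1-\alpha}r(v)<7r(v)$.

For (F2), each vertex of $N(u)$ is within $(1+\alpha)r(u)+\alpha r(v)$ of $v$, and $1+\alpha\le3\alpha$. Statement (F3) follows from (1) and $\alpha<2/(1+\sqrt3)$.

For the analysis, fix optimal centers $c_1^*,\dots,c_k^*$, with repetitions if necessary. Put $C_i^*=C(c_i^*)$ and $V^*=\bigcup_iC_i^*$, so that $|V^*|\ge p$. All random draws are uniform unless stated otherwise. A round ends without effect if it has to draw from an empty set.

### 4.1 A basic algorithm

Both algorithms maintain a state in which each index $i\in[k]$ is *free* or *bound*. A bound index has a *window* $X_i\subseteq V$ and possibly an *anchor* $b_i\in V$. We put $r(b_i)=\infty$ if it has no anchor. Let $T$ be the set of anchors.

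A *random swap* draws a bound index $i$ and a vertex $h\in X_i$. It then forms
$$T'=\{b_l:l\ne i\}\cup\{h\},\qquad Y=D(T)\,\triangle\,D(T').$$
The idea is that when a swap fails, the vertices it gains or loses reveal a better anchor.

> **Algorithm 1: A Basic Algorithm for the IF$k$CO.**
>
> **Input:** An instance and the values $t$, $\alpha$.
> **Output:** A successful set, or failure.
>
> **Step 1** Bind every index, with window $V$ and no anchor. Set $L=1+\lceil\log7/\log(t^2/3)\rceil$.
>
> **Step 2** Repeat for $kL+1$ rounds. Perform a random swap. If $T$ or $T'$ is successful, output it. Otherwise draw $y\in Y$ and a bound index $l$, and set $b_l:=y$.

We analyze a swap with free indices allowed, since Section 4.2 needs this. Given $\kappa\ge1$, a state is *valid* if every bound index $i$ satisfies the following conditions:

- $|X_i|\le\kappa m$;
- its anchor, if any, lies in $C_i^*$;
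- $N(o)\subseteq X_i$ for all $o\in C_i^*$ with $t\,r(o)<r(b_i)$.

A vertex $y\in C_i^*$ is *low* for a bound index $i$ if $r(y)<3r(b_i)/t^2$. Making a low vertex the anchor preserves validity. By (F3), an index receives at most $L$ anchors if each one after the first is low when it is chosen.

Let $F$ be the union of the clusters $C_i^*$ of the free indices. For $U\subseteq V$, put $Z(U)=V^*\setminus(D(U)\cup F)$. Call $U$ *sufficient* if $|U|$ is at most the number of bound indices and
$$|D(U)\setminus V^*|\ge2|Z(U)| .$$
When no index is free, a sufficient set is successful.

**Lemma 6.** *Suppose that the state is valid and $T$ is not sufficient. With probability at least $1/(2k\kappa)$, a random swap has one of the following outcomes:*

1. *$T'$ is sufficient;*
2. *$Y\ne\emptyset$, and at least a $1/(11k\kappa)$ fraction of $Y$ lies in $F$ or is low for some bound index.*

*Proof.* The set $Z=Z(T)$ is nonempty. For some bound index $i$, the set $Z_i=Z\cap C_i^*$ has at least $|Z|/k$ vertices. Suppose that this $i$ is drawn.

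By (F1), each $o\in Z_i$ has $t\,r(o)<r(b_i)$, so $N(o)\subseteq X_i$. The fraction of $o\in Z_i$ with $h\in N(o)$ therefore has mean at least $1/\kappa$. With probability at least $1/(2\kappa)$, this fraction is at least $1/(2\kappa)$. Assume that this happens and that $T'$ is not sufficient.

Let $P=Y\cap V^*$. Then $|P|\ge|Z|/(2k\kappa)$ and $|Z(T')|\le|Z|+|P|$. As neither set is sufficient,
$$|Y|\le|P|+2|Z|+2|Z(T')|\le3|P|+4|Z|\le11k\kappa|P| .$$

Now take $y\in P\setminus F$, say $y\in C_l^*$ with $l$ bound. Suppose that $y$ is not low for $l$. Then $b_l$ exists, and it covers $y$ by (F1). If $l\ne i$, then $b_l$ belongs to both $T$ and $T'$. If $l=i$, choose $o\in Z_i$ with $h\in N(o)$. Since $3r(o)<3r(b_i)/t\le t\,r(y)$, the vertex $h$ covers $y$ by (F2). Both cases contradict $y\in Y$. ∎

Algorithm 1 starts in a valid state with $\kappa=n/m\le kn/(n-q)$ and $F=\emptyset$. By Lemma 6, with probability at least $1/(22k^3\kappa^2)$ a round outputs a successful set or installs a low anchor. The latter can happen at most $kL$ times. Thus a run succeeds with probability at least $(22k^3\kappa^2)^{-(kL+1)}$. For $t=\sqrt3+\varepsilon$ we have $L=O(1/\varepsilon)$, and independent repetition gives the following result.

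**Theorem 7.** *For $0<\varepsilon\le1/4$, the IF$k$CO has a randomized $(1+\sqrt3+\varepsilon)$-approximation algorithm with running time $\left(\frac{2kn}{n-q}\right)^{O(k/\varepsilon)}n^{O(1)}$ and success probability at least $1-2^{-n}$.*

### 4.2 A refined algorithm

From now on, $t=t_0$ and $\beta=\gamma\alpha$. Algorithm 1 is fast enough if $n\le100k^3m$, so assume that $n>100k^3m$. We first select $k$ centers greedily, each covering as many new vertices as possible. If this set is not successful, the instance has the following structure, which we assume for the rest of the section.

**Observation 8.** *Every vertex covers at most $1.01m$ vertices, every $C_i^*$ has at least $0.99m$ vertices, and $\sum_v(|B(v)|-m)<k^2m^2$.*

*Proof.* Let $m+\Delta=\max_x|D(x)|$. Every vertex is covered by at least $m$ vertices. Hence $\Delta\ge0$, and each greedy step after the first gains at least $m(n-p)/n$ vertices. Since the greedy set fails,
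$$km\ge p>m+\Delta+(k-1)m(1-p/n)\ge km+\Delta-k^2m^2/n .$$
Thus $\Delta<k^2m^2/n<m/(100k)$ and $p>km-m/(100k)$. It follows that $|C_i^*|\ge p-(k-1)(m+\Delta)\ge0.99m$. Finally, $\sum_v|B(v)|=\sum_x|D(x)|\le n(m+\Delta)$. ∎

The next procedure either confines part of an optimal cluster to a small pool or finds many disjoint substitutes for it. Let $M=700k^3$, and let $k'$ be the number of free indices.

> **Algorithm 2: Scanning a List.**
>
> **Input:** An ordered list of vertices and a set $U$ with $|U|\le k-k'$.
> **Output:** A successful set, or a pool $Q$.
>
> **Step 1** Set $Q:=\{v:|B(v)|>1.01m\}$.
>
> **Step 2** Examine the listed vertices $c$ in order. If $|C(c)|\ge0.99m$ and $|C(c)\cap Q|\le0.01m$, create the *block* $C(c)\setminus Q$ with center $c$, and add $C(c)$ to $Q$. Stop when $M$ blocks exist. If the list ends with fewer blocks, output $Q$.
>
> **Step 3** For the $j$th block $A_j$, with center $c_j$, let $K_j=\{x:|D(x)\cap A_j|\ge0.6m\}$. Choose $x_j\in V$ maximizing $|D(x_j)\cap K_j|$.
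>
> **Step 4** Draw distinct $j_1,\dots,j_k\in[M]$ and vertices $o_i\in A_{j_i}$. Form
> $$S_1=\{x_{j_i}:i\le k\},\qquad S_2=\{c_{j_i}:i\le k\},$$
> $$S_3=U\cup\{c_{j_i}:i\le k'\},\qquad S_4=U\cup\{o_i:i\le k'\}.$$
> Output a successful one if there is any. Otherwise output $Q$.

By Observation 8, the initial pool has at most $100k^2m$ vertices, so $|Q|\le807k^3m$ throughout. The blocks are disjoint and have between $0.98m$ and $1.01m$ vertices. Each vertex $v$ of a block has $|B(v)|\le1.01m$. The sets $K_j$ are disjoint, since no vertex covers $1.2m$ vertices.

Call $x$ *central* for a block $A$ if $N(x)\subseteq B(v)$ for some $v\in A$. Every vertex of $A$ is central.

**Observation 9.** *If $x$ is central for $A$, then $|A\setminus N(x)|\le0.02m$.*

*Proof.* Let $N(x)\subseteq B(v)$ with $v\in A$, and let $u\in A$ have maximum radius. If $r(u)\le t\,r(v)$, then $A\cup N(v)\subseteq B(v)$ by (F1). Otherwise $A\cup N(v)\subseteq B(u)$ by (F1) and (F2). In both cases $|A\setminus N(v)|\le0.01m$. Also $|N(v)\setminus N(x)|\le|B(v)\setminus N(x)|\le0.01m$. ∎

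**Observation 10.** *If $\alpha\le0.65$, then every vertex lies in at most two of the clusters $C(c_j)$.*

*Proof.* Suppose that $x$ lies in three. More than $1.94m$ vertices $v$ of the three blocks satisfy $r(x)\le d(x,v)\le\alpha(r(x)+r(v))$. For these, $r(x)\le\frac{\alpha}{1-\alpha}r(v)\le t\,r(v)$. By (F1), $x$ covers all of them, contrary to Observation 8. ∎

Call a block $A=A_j$ with center $c$ *regular* if some $I\subseteq A$ with $|I|\ge0.1m$ has the following properties.

- **(R1)** Each $o\in I$ covers $C(c)\cup N(o)$.
- **(R2)** For each $x\notin K_j$, at least $0.1m$ vertices $o\in I$ have $x\notin N(o)$.
- **(R3)** If $o\in I$ and a cluster $C(z)$ meets $N(o)\setminus D(c)$, then $z$ covers $o$ or covers more than $0.01m$ vertices of $A$.
- **(R4)** If $\alpha>0.65$, then $N(o)\subseteq D(c)$ for all $o\in I$.

To verify (R3), we use the following estimate. If $o\in A$ and $h\in N(o)\setminus D(c)$, then $\beta r(h)<d(c,h)\le(1+\alpha)r(o)$. If also $h\in C(z)$, then
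$$d(z,o)\le\bigl(1+\alpha(1+\alpha)/\beta\bigr)r(o). \tag{3}$$

The next two lemmas show that many irregular blocks make the instance easy. The first needs $\alpha\le\alpha_0$ and the second needs $\beta\ge\varphi$. The choice of $\gamma$ makes these ranges meet.

**Lemma 11.** *Let $\alpha\le\alpha_0$. Among any $7k$ irregular blocks, there are $k$ whose clusters $C(c_j)$ are pairwise disjoint.*

*Proof.* Put $\lambda=t(1-\alpha)/\alpha$. By (2), $\lambda\ge\varphi$, with equality at $\alpha_0$. We also have
$$\lambda\beta\ge2+1/\beta . \tag{4}$$
Indeed, the difference $t\gamma(1-\alpha)-2-1/(\gamma\alpha)$ is concave in $\alpha$, positive at $1/2$, and zero at $\alpha_0$.

Given $R>0$, call $v$ *small* if $r(v)<R/\lambda$ and *large* if $r(v)\ge R$. Call a block *split* if, for some $R$, it has at least $0.4m$ small and at least $0.4m$ large vertices.

*A split block is regular.* Let $I$ be its set of small vertices. By Observation 9, $N(x)$ contains at least $0.38m$ large vertices of the block whenever $x$ is central. By (1), every central $x$ then has $r(x)\ge R/2$.

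Suppose that $o\in I$ fails to cover some $x\in C(c)\cup N(o)$. If $x\in C(c)$, then $t\,r(x)<r(o)$, and $x$ is central by (F2). If $x\in N(o)$, then $\beta r(x)<r(o)$. In this case $N(x)$ lies within $(2+1/\beta)r(o)\le\beta R$ of a large vertex of $A\cap N(o)$, so $x$ is again central. Since $\beta<t$, both cases give $r(x)<R/(\lambda\beta)<R/2$. This contradiction proves (R1).

Suppose that $x\in N(o)$ for all but fewer than $0.1m$ vertices $o\in I$. Then $x$ covers at least $0.3m$ small vertices. For any one such $o$, it also covers the large vertices of $A\cap N(o)$, since $2r(o)\le\beta R$. Hence $x\in K_j$, which proves (R2).

Since $\alpha(1+\alpha)<1$, inequalities (3) and (4) show that the vertex $z$ in (R3) covers the large vertices of $A\cap N(o)$. Property (R4) is vacuous.

*Intersecting clusters of similar scale have split blocks.* Let $\mu_j$ be a median of the radii in $A_j$. Suppose that $e\in C(c_j)\cap C(c_l)$ with $j\ne l$, and that $\mu_j$ and $\mu_l$ differ by a factor less than $\varphi$. Take $R=(1-\alpha)r(e)/\alpha$, so that $R/\lambda=r(e)/t$.

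Consider the at least $1.96m$ vertices of $A_j\cup A_l$. Those that are not large are closer than $r(e)$ to $e$, so there are fewer than $m$ of them. Those that are not small are covered by $e$, so there are at most $1.01m$ of them.

If $A_j$ has fewer than $0.4m$ small vertices, then $A_l$ has more than $0.55m$, and so fewer than $0.45m$ vertices of $A_j$ are not large. If $A_j$ has fewer than $0.4m$ large vertices, then $A_l$ has more than $0.56m$, and so fewer than $0.45m$ vertices of $A_j$ are not small. In either case, one block has a majority of small vertices and the other a majority of large ones. Their medians then differ by a factor greater than $\lambda\ge\varphi$, a contradiction. Thus $A_j$ is split.

Finally, color block $j$ by $\lfloor\log_\varphi\mu_j\rfloor \bmod 7$. By (F3), blocks with intersecting clusters have medians within a factor $\bigl(\frac{1+\alpha_0}{1-\alpha_0}\bigr)^2<12<\varphi^6$. If they also have the same color, their medians differ by a factor less than $\varphi$, and so the blocks are regular. Hence irregular blocks of one color have pairwise disjoint clusters. ∎

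**Lemma 12.** *Let $\alpha\ge\alpha_0$. Every irregular block $A_j$ satisfies $|D(x_j)\cap K_j|\ge m$.*

*Proof.* Here $\varphi\le\beta<2$. Let $\rho$ and $\rho'$ be the $\lceil0.1m\rceil$th smallest and the $\lceil0.1m\rceil$th largest radius in $A=A_j$, so that $\rho\le\rho'$. Call a central vertex $x$ *deep* if
$$2r(x)\le\beta\rho\qquad\text{and}\qquad(2+1/\beta)r(x)\le\beta\rho' .$$

Suppose first that a deep vertex exists, and choose one, $x$, of minimum radius. Every vertex of $N(x)$ covers all $u\in A\cap N(x)$ with $r(u)\ge\rho$. There are at least $0.86m$ such $u$, so $N(x)\subseteq K_j$.

If $x$ failed to cover some $h\in N(x)$, then $r(h)<r(x)/\beta$. Observation 9 gives $u\in A\cap N(x)$ with $r(u)\ge\rho'$. The set $N(h)$ lies within $(2+1/\beta)r(x)\le\beta r(u)$ of $u$. Thus $h$ would be deep, contrary to the choice of $x$. Hence $N(x)\subseteq D(x)\cap K_j$, as required.

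Suppose now that no vertex is deep. We show that $A$ is regular with
$$I=\{o\in A:r(o)\le\min(2\rho/\beta,\rho')\}.$$
This set contains all vertices of $A$ of radius at most $\rho$.

(R1) Suppose that $o\in I$ fails to cover $x\in C(c)\cup N(o)$. Then $r(x)<r(o)/\min(t,\beta)\le r(o)/\varphi$. Moreover $N(x)\subseteq B(o)$, by (F2) if $x\in C(c)$ and by $1+1/\beta\le\beta$ if $x\in N(o)$. Since $\varphi^3>4$,
$$2r(x)<\frac{4\rho}{\beta\varphi}\le\beta\rho,\qquad(2+1/\beta)r(x)<\varphi^2\cdot\frac{\rho'}{\varphi}\le\beta\rho' .$$
So $x$ is deep, a contradiction.

(R2) Suppose that $x\in N(o)$ for all but fewer than $0.1m$ vertices $o\in I$. One such $o$ has $r(o)\le\rho$. Then $x$ covers every $u\in N(o)$ with $r(u)\ge2\rho/\beta$. A vertex of $A$ not covered by $x$ is therefore one of the exceptions in $I$, or has radius above $\rho'$, or lies outside $N(o)$. These number at most $0.22m$, so $x\in K_j$.

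(R3) We have $\beta-\alpha=t\alpha\ge\eta>1$. Hence (3) gives $d(z,o)\le(1+\alpha)r(o)\le\beta r(o)$.

(R4) Here $0.65<\alpha<0.677$ and $\beta>1.92$, so $1+(1+\alpha)/\beta\le\beta$. Suppose that $h\in N(o)\setminus D(c)$. The estimate preceding (3) gives $N(h)\subseteq B(o)$, so $h$ is central. Choose $u\in A\cap N(h)$ with $r(u)\le\rho$. Then
$$\beta r(h)<d(c,u)+d(u,h)\le\alpha\rho+r(h),$$
so $r(h)<0.74\rho$. Hence $(2+1/\beta)r(h)<1.88\rho<\beta\rho$, and $h$ is deep, a contradiction. ∎

We can now show when Step 4 succeeds.

**Lemma 13.** *Suppose that Algorithm 2 creates $M$ blocks and that one of the following holds.*

1. *The set $U$ is sufficient, $k'\ge1$, and every block satisfies $|C(c_j)\setminus D(U)|\ge\tau$, where $\tau=\max_{i\text{ free}}|C_i^*\setminus D(U)|$.*
2. *All the clusters $C(c_j)$ have a common vertex.*

*Then it outputs a successful set with probability at least $(12M)^{-k}/n$.*

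*Proof.* Put $W=D(U)$. By Observation 10, condition 1 holds whenever $\alpha\le0.65$. Under condition 1,
$$|W|+k'\tau-\tfrac12|W\setminus V^*|\ \ge\ |W\cap V^*|+|Z(U)|+|F\setminus W|\ =\ |V^*|\ \ge\ p . \tag{5}$$

Suppose that at least $7k$ blocks are irregular. If $\alpha\le\alpha_0$, then Lemma 11 and (5) give a choice of blocks for which $S_3$ is successful. Otherwise Lemma 12 and the disjointness of the $K_j$ give a choice for which $S_1$ is successful. Such a choice has probability at least $M^{-k}$. We may thus assume that fewer than $7k$ blocks are irregular.

*An auxiliary distribution.* The optimal centers together cover at most $1.01km$ vertices. Hence they cover more than $0.01m$ vertices in at most $101k$ blocks. Let $\mathcal J$ index the remaining regular blocks. Then $|\mathcal J|\ge M-108k\ge576k^3+1$.

For $j\in\mathcal J$, obtain $I_j'$ from the set $I$ of that block by deleting the vertices covered by an optimal center. Then $|I_j'|\ge0.09m$, and (R3) gives
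$$\bigl(N(o)\setminus D(c_j)\bigr)\cap V^*=\emptyset\qquad\text{for all }o\in I_j'. \tag{6}$$

Draw distinct $j_1,\dots,j_k$ from $\mathcal J$, and draw $o_i$ from $I'_{j_i}$. Step 4 produces each outcome with at least $(12M)^{-k}$ times its probability here. An integer variable in $[0,n]$ with mean at least $p$ is at least $p$ with probability at least $1/n$. So it suffices to show that $\mathbb E|D(S_2)|\ge p$ or $\mathbb E|D(S_4)|\ge p$ under this distribution.

Let $\delta=1/(48k^3)$. A vertex $x$ lies in $N(o)$ for at most $1.01m$ vertices $o$. Therefore
$$\Pr[x\in N(o_l)]\le\frac{1.01m}{0.09m\,(|\mathcal J|-1)}\le\delta , \tag{7}$$
and this also holds conditionally on $(j_i,o_i)$ for any one $i\ne l$. Define
$$E_i=D(c_{j_i})\setminus K_{j_i},\qquad H_i=N(o_i)\setminus D(c_{j_i}),\qquad \bar e=\mathbb E|E_1|,\qquad \bar h=\mathbb E|H_1| .$$

*Case 1: $\bar e\ge24k\bar h$.* The set $S_2$ covers the sets $N(o_i)\setminus H_i$, each of expected size at least $m-\bar h$. Since the $K_j$ are disjoint, a vertex common to the $i$th and the $l$th of these sets lies in $E_i\cap N(o_l)$ or in $E_l\cap N(o_i)$. By (7), the pairwise intersections have expected total size at most $k^2\delta\bar e$.

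In addition, $S_2$ covers $E_1\setminus\bigcup_lN(o_l)$. By (R2), given $j_1$, each vertex of $E_1$ lies outside $N(o_1)$ with probability at least $0.09/1.01>1/12$. Using (7) for the other indices, we obtain
$$\mathbb E|D(S_2)|\ge k(m-\bar h)+\bigl(\tfrac1{12}-k\delta-k^2\delta\bigr)\bar e\ge km-k\bar h+\bar e/24\ge p .$$

*Case 2: $\bar e<24k\bar h$.* Then $\bar h>0$, so $\alpha\le0.65$ by (R4), and condition 1 holds. By Observation 10, the bound $\delta$ in (7) also applies to the event $x\in C(c_{j_l})$.

By (R1), $S_4$ covers $W$, the clusters $C(c_{j_i})$ for $i\le k'$, and $H_1$. As in Case 1, the pairwise intersections of these clusters have expected total size at most $k^2\delta\bar e\le\bar h/2$.

The set $H_1$ is disjoint from $C(c_{j_1})$ and meets the other clusters in at most $k\delta\bar h$ vertices in expectation. By (6) and (7), it meets $W$ in at most $\delta|W\setminus V^*|$ vertices in expectation. Hence
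$$\mathbb E|D(S_4)|\ge|W|+k'\tau-\bar h/2+(1-k\delta)\bar h-\delta|W\setminus V^*|\ge p,$$
where the last inequality follows from (5). ∎

The refined algorithm combines swaps and scans.

> **Algorithm 3: A Refined Algorithm for the IF$k$CO.**
>
> **Input:** An instance and the value $\alpha$, with $t=t_0$.
> **Output:** A successful set, or failure.
>
> **Step 1** If $n\le100k^3m$, run Algorithm 1 and stop. Otherwise, if the greedy set is successful, output it.
>
> **Step 2** Make all indices free. Repeat Steps 3 and 4 for $kL+1$ rounds, with $L$ as in Algorithm 1.
>
> **Step 3** Draw one of the following four moves.
>
> (a) Perform a random swap, draw $y\in Y$ and a bound index $l$, and set $b_l:=y$.
>
> (b) Perform a random swap and draw $y\in Y$. Run Algorithm 2 with $U=T$ on the list of all $c$ with $y\in C(c)$.
>
> (c) Set $U:=T$. If $U$ is successful, output it. Otherwise run Algorithm 2 on $V$, listed by nonincreasing $|C(c)\setminus D(U)|$.
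>
> (d) Perform a random swap and proceed as in (c) with $U:=T'$.
>
> **Step 4** If Algorithm 2 returned a successful set, output it. If it returned a pool $Q$, draw a free index $i$ and $v\in Q$, and bind $i$ with $b_i:=v$ and $X_i:=B(v)$.

**Theorem 14.** *The IF$k$CO has a randomized $\gamma$-approximation algorithm with running time $2^{O(k\log k)}n^{O(1)}$ and success probability at least $1-2^{-n}$.*

*Proof.* For $t=t_0$, the number $L$ is an absolute constant. If $n\le100k^3m$, the analysis of Algorithm 1 applies with $\kappa\le100k^3$. Otherwise take $\kappa=201k^2$, and assume that the greedy set is not successful.

Say that a round *makes progress* if it installs a low anchor or binds a free index validly. The initial state is valid, and at most $kL$ consecutive rounds can make progress.

Suppose that a scan examines $c_i^*$ for a free index $i$ and returns a pool. Whether or not $c_i^*$ creates a block, $|C_i^*\cap Q|>0.01m$. By Observation 8, fewer than $m/200$ vertices $v$ have $|B(v)|>\kappa m$. Any other $v\in C_i^*\cap Q$ binds $i$ validly, by (F2). Since $|Q|\le807k^3m$, Step 4 then makes progress with probability $\Omega(k^{-4})$.

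Now consider a round that starts in a valid state. By Lemma 6, one of the following happens with probability at least $(2k)^{-O(1)}$.

- Move (a) installs a low anchor.
- Move (b) is made with $y\in C_i^*$ for a free index $i$. The list then contains $c_i^*$. Either the scan examines $c_i^*$, or it creates $M$ blocks satisfying condition 2 of Lemma 13.
- Move (c) or (d) is made with a sufficient set $U$. If no index is free, $U$ is successful. Otherwise let $i$ be a free index attaining $\tau$. By the order of the list, either the scan examines $c_i^*$, or it creates $M$ blocks satisfying condition 1 of Lemma 13.

Thus, with probability at least $(2k)^{-O(1)}$, the round makes progress, outputs a successful set, or reaches the situation of Lemma 13. That lemma is needed only once in a run. Hence a run succeeds with probability at least
$$(2k)^{-O(kL)}(12M)^{-k}/n=(2k)^{-O(k)}/n .$$
Each run takes polynomial time, and independent repetition completes the proof. ∎

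## 5 Discussions

Theorems 5 and 14 show that $\gamma$ is the best factor for the IF$k$CO in randomized fixed-parameter time, unless W[1] has randomized fixed-parameter algorithms. The hard instances discard almost all vertices. Theorem 7 shows that this feature is necessary under the same assumption, since $1+\sqrt3<\gamma$.

We do not know the best factor when the fraction of outliers is bounded away from one, nor whether Algorithm 3 can be derandomized. Our algorithms are exponential in $k$, so they do not improve the polynomial-time factor of [9] for unbounded $k$. It would also be interesting to know the fixed-parameter threshold when centers may be placed only at prescribed vertices, as in the forbidden-center model of [5].
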